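\documentclass[letterpaper,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}
\title{Equivalence of Guessing and Cost Leakage\\ via a Single Bit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Grosse, Saeidian, Sadeghi, Oechtering and Skoglund that two models of risk-averse adversaries, one based on guessing and one on cost functions, are equivalent. We show that in both models the attainable leakage values form the interval between the extreme values of the negated information density. Every point of this interval is attained by an explicit binary function of the private data. The equivalence follows at once, and so does the companion theorem that identifies the largest leakage. The argument needs no limit, no continuity argument and no separate construction for infinite leakage.
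\end{abstract}

\section{Introduction}
\label{sec:intro}
\emph{Context-aware} privacy guarantees limit how far a released value can move an observer's beliefs about private data. Several of them are stated as bounds on the information density. \emph{Local information privacy} \cite{calmon} and its asymmetric version (ALIP) \cite{zarrabian} bound it from both sides. The upper bound is explained by \emph{pointwise maximal leakage} (PML) \cite{pml}, which measures the advantage of adversaries who maximize a gain.

Grosse et al.\ \cite{grosse} explained the lower bound through \emph{risk-averse} adversaries. In their first model, the adversary minimizes the probability of misguessing a randomized function of the private data. In their second, the adversary minimizes an expected cost. Their main theorem \cite[Thm.~3]{grosse} says that, for each released value, any adversary in either model is matched by an adversary in the other with exactly the same leakage. A companion result \cite[Thm.~2]{grosse} ties the largest leakage to the smallest information density. Both results reappear in \cite{saeidian}, where the largest leakage is named \emph{pointwise maximal cost}. The same quantity arises for maximal realizable cost \cite[Thm.~16]{issa} and for guesswork \cite[Thm.~1]{kurri}. Those two results compute suprema and do not match individual adversaries.

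The difficult direction of the equivalence is to turn a cost function into a randomized function. The proof in \cite{grosse}, which is the simplest one we know of, encodes the best prior action and the best posterior action as two variables on a large alphabet. It mixes them and finds the mixing weight by the intermediate value theorem. Infinite leakage needs a second construction, and the companion theorem needs a third. Our starting point is that only the \emph{value} of the leakage has to be reproduced. Once this value is known to lie in the right interval, the cost function can be discarded, and one binary variable does the work of all three constructions.

\subsection{Summary of contributions and outline}
Section~\ref{sec:model} fixes the two adversarial models. Section~\ref{sec:range} determines the attainable leakage values, using no outside result. Section~\ref{sec:application} reads off both theorems of \cite{grosse}, with the added conclusion that binary functions suffice, and identifies the ingredients that come from earlier work.

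\section{System Model and Privacy Metrics}
\label{sec:model}
As in \cite{grosse}, the private variable $X$ and the released variable $Y$ take values in finite sets $\cX$ and $\cY$. Symbols of probability zero are removed from both sets, so that $p_{\min}\coloneqq\min_x P_X(x)>0$. The \emph{information density} is
\begin{equation*}
i(x;y)=\log\frac{P_{X|Y=y}(x)}{P_X(x)}\in[-\infty,\infty).
\end{equation*}
We set $s/0=\infty$ for $s>0$ and, following \cite{saeidian}, $0/0=1$.\footnote{The ratio $0/0$ is not assigned a value in \cite{grosse}. One may instead exclude the adversaries for which it occurs. The proof of Theorem~\ref{thm:range} is unaffected, since its first step preserves numerator and denominator, and its last step produces a positive numerator.}

\subsubsection{Guessing adversaries}
A \emph{randomized function} of $X$ is a variable $U$ on a finite set $\cU$ such that $U-X-Y$ is a Markov chain. It is specified by a kernel $P_{U|X}$.

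\begin{definition}[\emph{Guessing leakage}, \cite{grosse}]
For a randomized function $U$ and $y\in\cY$, let
\begin{equation}
\label{eq:U}
\Lambda_U(X\to y)\coloneqq\log\frac{\min_{u\in\cU}\bP[U\neq u]}{\min_{u\in\cU}\bP[U\neq u\mid Y=y]},
\end{equation}
and let $\Lambda_{P_{XY}}(X\to y)\coloneqq\sup_U\Lambda_U(X\to y)$.
\end{definition}
The definition in \cite{grosse} also allows randomized guesses. This gives the same quantity, because the error probability of a randomized guess is an average of those of fixed guesses.

\subsubsection{Cost-minimizing adversaries}
A \emph{cost function} is a map $c:\cX\times\cW\to[0,\infty)$, where $\cW$ is a nonempty set of actions. We do not need $\cW$ to be finite, and therefore write infima in place of minima.

\begin{definition}[\emph{Cost leakage}, \cite{grosse}]
For a cost function $c$ and $y\in\cY$, let
\begin{equation}
\label{eq:c}
\Lambda_c(X\to y)\coloneqq\log\frac{\inf_{w\in\cW}\bE[c(X,w)]}{\inf_{w\in\cW}\bE[c(X,w)\mid Y=y]}.
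\end{equation}
\end{definition}

\section{Characterizing the Attainable Leakage Values}
\label{sec:range}
The following theorem contains the whole argument.

\begin{theorem}
\label{thm:range}
Let $y\in\cY$ and $\lambda\in[-\infty,\infty]$. The following are equivalent:
\begin{itemize}
\item[(i)] $\lambda=\Lambda_U(X\to y)$ for some randomized function $U$;
\item[(ii)] $\lambda=\Lambda_c(X\to y)$ for some cost function $c$;
\item[(iii)] $\min_x i(x;y)\le-\lambda\le\max_x i(x;y)$.
\end{itemize}
Moreover, $U$ in (i) can be chosen binary.
\end{theorem}

\begin{IEEEproof}
Let $a$ and $b$ be the smallest and largest values of $L(x)\coloneqq P_{X|Y=y}(x)/P_X(x)$. Then (iii) says that $e^{-\lambda}\in[a,b]$. Since $\bE[L(X)]=1$, we have $1\in[a,b]$.

\emph{(i) $\Rightarrow$ (ii):} Take $\cW=\cU$ and $c(x,u)=\bP[U\neq u\mid X=x]$. Then $\bE[c(X,u)]=\bP[U\neq u]$ and, by the Markov property, $\bE[c(X,u)\mid Y=y]=\bP[U\neq u\mid Y=y]$. Hence \eqref{eq:U} and \eqref{eq:c} agree.

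\emph{(ii) $\Rightarrow$ (iii):} Let $A$ and $B$ be the numerator and the denominator in \eqref{eq:c}. Multiply
\begin{equation*}
aP_X(x)\le P_{X|Y=y}(x)\le bP_X(x)
\end{equation*}
by $c(x,w)$, sum over $x$, and take the infimum over $w$. This gives $aA\le B\le bA$, so $e^{-\lambda}=B/A\in[a,b]$. (If $A=0$, then $B=0$ and the ratio is $1$.)

\emph{(iii) $\Rightarrow$ (i):} Since $e^{-\lambda}$ lies between two values of $L$, it is a weighted average of them. That is, $e^{-\lambda}=\sum_x\mu(x)L(x)$ for a probability distribution $\mu$ on $\cX$. Put $t=p_{\min}/2$ and define $U\in\{0,1\}$ by
\begin{equation}
\label{eq:bit}
P_{U|X=x}(1)=\frac{t\,\mu(x)}{P_X(x)}\le\frac12 .
\end{equation}
Averaging \eqref{eq:bit} over $P_X$ and over $P_{X|Y=y}$ gives
\begin{equation*}
\bP[U=1]=t\le\frac12,\qquad \bP[U=1\mid Y=y]=te^{-\lambda}\le\frac12 .
\end{equation*}
So $0$ is a best guess both before and after observing $y$, and these two numbers are the smallest error probabilities. Therefore $\Lambda_U(X\to y)=\log\big(t/(te^{-\lambda})\big)=\lambda$. As $t>0$, this holds also for $\lambda=\infty$.
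\end{IEEEproof}

\section{Application to Risk-averse Adversaries}
\label{sec:application}

\subsection{Equivalence of the Two Models}
We first recover the main theorem of \cite{grosse}.

\begin{corollary}[{\cite[Thm.~3]{grosse}}, with binary $U_c$]
\label{cor:equiv}
Fix $y\in\cY$. Each randomized function $U$ admits a cost function $c_U$, with finitely many actions, for which $\Lambda_{c_U}(X\to y)=\Lambda_U(X\to y)$. Each cost function $c$ admits a binary randomized function $U_c$ for which $\Lambda_{U_c}(X\to y)=\Lambda_c(X\to y)$.
\end{corollary}
\begin{IEEEproof}
This is (i) $\Leftrightarrow$ (ii) in Theorem~\ref{thm:range}. The action set constructed there is $\cU$.
\end{IEEEproof}

The companion theorem describes one endpoint of the interval.

\begin{corollary}[{\cite[Thm.~2 and Cor.~5]{grosse}}]
\label{cor:max}
For every $y\in\cY$,
\begin{equation*}
\Lambda_{P_{XY}}(X\to y)=\sup_c\Lambda_c(X\to y)=-\min_x i(x;y),
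\end{equation*}
and a binary $U$ attains this value. In particular, $\Lambda_{P_{XY}}(X\to y)\le\epsilon$ if and only if $\min_x i(x;y)\ge-\epsilon$.
\end{corollary}
\begin{IEEEproof}
The largest $\lambda$ satisfying (iii) is $-\min_x i(x;y)$.
\end{IEEEproof}

The other endpoint is $-\max_x i(x;y)$, the negative of the PML \cite[Thm.~1]{pml}. A single adversarial model thus accounts for both sides of an ALIP guarantee. By Theorem~\ref{thm:range}, the bounds $-\epsilon_l\le i(x;y)\le\epsilon_u$ hold for all $x$ exactly when $-\epsilon_u\le\Lambda_U(X\to y)\le\epsilon_l$ for all binary $U$.

\subsection{Relationship to Earlier Proofs}
Several ingredients of Theorem~\ref{thm:range} are known. The cost function in (i) $\Rightarrow$ (ii) is the one used in \cite{grosse}. The step (ii) $\Rightarrow$ (iii) is the usual termwise comparison behind upper bounds on leakage, as in \cite[Thm.~16]{issa} and \cite[Thm.~2]{grosse}, here applied on both sides. The kernel \eqref{eq:bit} makes $\mu$ the distribution of $X$ given the event $U=1$. This way of realizing a prescribed distribution by conditioning is classical; see Diaconis and Zabell \cite{diaconis}. Finally, a binary variable with $P_{U|X=x}(1)\in\{0,\frac12\}$ already appears in \cite{grosse}, for the case of infinite leakage.

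What we add is the passage through condition (iii), together with the observation that \eqref{eq:bit} attains every value it allows. Table~\ref{tab:compare} lists the steps of \cite{grosse} that this removes.

\begin{table}[!t]
\centering
\begin{tabular}{p{0.21\textwidth}p{0.44\textwidth}p{0.25\textwidth}}
\toprule
Task & Proof in \cite{grosse} & Present proof\\
\midrule
From $c$ to $U$, finite leakage & Normalize $c$, select two optimal actions, build and mix two variables on $k+1$ symbols, take $k$ large, compare the two ends of the mixture, and use continuity & The inequality $aA\le B\le bA$ and the kernel \eqref{eq:bit}\\[0.4em]
From $c$ to $U$, infinite leakage & A support argument and a second construction & No further step\\[0.4em]
Upper bound on $\Lambda_{P_{XY}}$ & A separate chain of inequalities & No further step\\[0.4em]
Lower bound on $\Lambda_{P_{XY}}$ & A third construction, on $k+1$ symbols with $k$ large & No further step\\
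\bottomrule
\end{tabular}
\caption{Steps in the two proofs of Corollaries~\ref{cor:equiv} and~\ref{cor:max}. The passage from $U$ to $c$ is common to both.}
\label{tab:compare}
\end{table}

\subsection{Discussion}
The variable $U_c$ depends on the outcome $y$, both here and in \cite{grosse}. Since \eqref{eq:bit} retains nothing of $c$ but its leakage, one may ask whether a construction that uses more of $c$ could serve all outcomes at once. The next example shows that in general none can.

\begin{example}
Let $X$ be uniform on $\{0,1\}$. The mechanism outputs an erasure symbol $*$ with probability $\frac13$ if $X=0$ and with probability $\frac23$ if $X=1$. Otherwise it outputs $X$. Thus $P_{X|Y=*}=(\frac13,\frac23)$. Let $\cW=\{0,1\}$, with $c(0,1)=2$, $c(1,0)=1$ and $c(0,0)=c(1,1)=0$. Then
\begin{equation*}
\Lambda_c(X\to0)=\Lambda_c(X\to1)=\infty,\qquad\Lambda_c(X\to*)=\log\frac{1/2}{2/3}=\log\frac34 .
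\end{equation*}
Suppose $\Lambda_U(X\to0)=\Lambda_U(X\to1)=\infty$. Both posterior error probabilities vanish, so $U$ is a deterministic function of $X$. The prior error probability is positive, so this function is not constant. Hence $U$ is a relabeling of $X$, and $\Lambda_U(X\to*)=\log\frac{1/2}{1/3}=\log\frac32$. No single $U$ therefore matches $c$ at all three outcomes.

For the outcome $*$ alone, we have $L(1)=\frac43$, so we may take $\mu$ to be the point mass at $1$. The kernel \eqref{eq:bit} then has prior error probability $\frac14$ and posterior error probability $\frac13$, which gives the required leakage $\log\frac34$.
\end{example}

\section{Conclusion}
We showed that the leakages to guessing adversaries and to cost-minimizing adversaries both range over exactly the interval $[-\max_x i(x;y),-\min_x i(x;y)]$. The equivalence theorem of \cite{grosse} is the equality of these two ranges, and the operational meaning of the lower bound on information density comes from their common upper endpoint. For a given outcome, every risk-averse adversary is matched by one who guesses a single bit.

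\end{document}
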